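# Exact Conditions for Almost Sure Stabilization under Sparse Actuator and Sensor Attacks by Switching Off Actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete-time linear systems in which fixed, unknown sets of at most $q_1$ of the $n_u$ actuators and $q_2$ of the $n_y$ sensors are under unbounded attacks. The controller can switch actuators off, and the attacker knows everything except the controller's current and future random draws. We prove that the noise-free state can be driven to zero almost surely if and only if the system remains stabilizable without any $q_1$ actuators and detectable without any $2q_2$ sensors. No unknown input observer needs to exist.

If every actuator affects every set of $n_y-2q_2$ sensors, it suffices to keep at most $q_1+1$ actuators off at a time, and the scheme tolerates bounded noise of unknown size. This number is optimal in the worst case when $2\le q_1\le n_u-2$. If the attacker also sees the current draw and detectability is strengthened to observability, the worst-case number is exactly $\min\{2q_1,n_u\}$. For deterministic controllers that switch off at most $q_1$ actuators, solvability is undecidable.

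## I. Introduction

In a networked control system, an intruder who reaches the communication layer can alter both measurements and commands. A corrupted measurement can be ignored, but a corrupted command acts on the plant. If its size is unrestricted, the actuator has to be disconnected, and the controller must decide which actuators to disconnect from data that may be false.

The limits for sensor attacks are well understood. In [2], [3], state reconstruction under $q_2$ attacked sensors is characterized by observability after removal of any $2q_2$ sensors. In [4], detectability is shown to be the right condition for bounded estimation error. Actuator attacks bring in the zero dynamics [5]. In [6], the state is shown to be reconstructible exactly when the system is strongly observable with any $2q_1$ inputs unknown and any $2q_2$ sensors removed.

Our starting point is [1], where Yang, Murguia, Kuijper and Nešić estimate the state with a bank of Unknown Input Observers (UIOs), isolate the attacked actuators, and switch them off. Their scheme needs rank and minimum-phase conditions for the UIOs. It also assumes a feedback that is stabilizing under arbitrary switching. This leaves two questions: which plants can be stabilized by switching actuators off, and how many actuators must be off?

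Changing the plant to expose an attacker is an established idea. In [7], system matrices are modified to reveal zero-dynamics attacks, and in [8] they are varied secretly. In [9], intentional packet drops serve as a watermark. In [10], [11], the controller switches unpredictably among sets of actuators. Searching through candidate controllers goes back to adaptive control [12] and is used against sparse attacks in [13]. We borrow both random dropouts and this search. To our knowledge, these works do not settle either question for general plants with output feedback.

We show that zero dynamics are no obstacle, provided the attacker does not see the current random draw. Our supervisor disconnects a suspected set of actuators. At each step, with small probability, it also disconnects one more at random. Order the attacked actuators by their delay to the healthy sensors. An injection through the fastest one cannot stay hidden both when it is dropped and when it is not, so it must die out. The same argument then applies to the next fastest. This gives a necessary and sufficient condition that does not couple $B$ with $C$ (Theorem 3).

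We then show what each resource contributes. With only $q_1$ actuators off, some plants cannot be stabilized when $2\le q_1\le n_u-2$ (Theorem 4). Without secrecy of the current draw, the worst-case number for sparsely observable plants is $\min\{2q_1,n_u\}$ (Theorem 5). Without randomness, it grows linearly in $n_u$ whenever $B$ has full column rank and $n_y-q_2<q_1$ (Theorem 6). For deterministic controllers that switch off at most $q_1$ actuators, the architecture of [1], no algorithm decides solvability (Theorem 7).

Section II gives the model. Sections III and IV treat estimation and isolation. Section V contains the control results, and Section VI concludes.

## II. Preliminaries

### A. Notation

We write $[m]=\{1,\dots,m\}$, $|\cdot|$ for the Euclidean norm, and $x^+$ for $x(k+1)$. The rows of $C$ and entries of $y$ indexed by $J$ are $C^J$ and $y^J$. The columns of $B$ are $b_i$, and $b_V$ collects those indexed by $V$. The letter $c$ denotes positive constants that depend only on the plant, $q_1$, $q_2$ and the chosen gains.

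We use *Lévy's lemma* [14, Thm. 12.15]: if $(\mathcal F_k)$ is a filtration and $E_k\in\mathcal F_{k+1}$, then almost surely (a.s.) infinitely many $E_k$ occur if and only if $\sum_k\Pr(E_k\mid\mathcal F_k)=\infty$.

### B. System and attackers

Consider the switched-off actuator model of [1], with noise added:

$$x^+=Ax+BD(u+a_u)+w,\qquad y=Cx+a_y+v. \tag{1}$$

Here $x\in\mathbb R^n$, $u\in\mathbb R^{n_u}$, $y\in\mathbb R^{n_y}$, and $|w(k)|,|v(k)|\le\delta$ for an unknown $\delta\ge0$. The set of connected actuators is $\rho(k)\subseteq[n_u]$, and $D(k)$ is its diagonal indicator matrix. The attacker cannot override the switches.

**Assumption 1.** The attacks $a_u(k)$ and $a_y(k)$ are supported in fixed unknown sets $W_u$ and $W_y$, with $\operatorname{card}(W_u)\le q_1$ and $\operatorname{card}(W_y)\le q_2$. The known bounds satisfy $1\le q_1<n_u$ and $0\le 2q_2<n_y$.

Assumption 1 holds throughout. A *controller* chooses $\rho(k)$ and $u(k)$ as measurable functions of $y(0),\dots,y(k)$ and independent random draws $\omega(0),\dots,\omega(k)$. It has *budget* $r$ if at most $r$ actuators are off at any time.

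The attacker knows the plant and the controller, and chooses $x(0)$, $W_u$ and $W_y$. It may use a random seed independent of the draws. Let $\mathcal F_k$ be generated by this seed and $\omega(0),\dots,\omega(k-1)$.

- A *delayed attacker* chooses arbitrary $\mathcal F_k$-measurable $a_u(k),a_y(k),w(k),v(k)$. In particular, it knows $x(k)$ and the controller's entire past.
- An *instantaneous attacker* may also use $\omega(k)$ to choose $a_u(k)$.

Against a deterministic controller the two classes coincide. A controller is *resilient* to a class if, for $\delta=0$, it gives $x(k)\to0$ a.s. against every attacker in the class.

We use two conditions:

**(c₁)** $(A,b_V)$ is stabilizable whenever $\operatorname{card}(V)\ge n_u-q_1$.

**(c₂)** $(A,C^S)$ is detectable whenever $\operatorname{card}(S)\ge n_y-2q_2$.

**Assumption 2.** For each actuator $i$ and each $S$ with $\operatorname{card}(S)\ge n_y-2q_2$, there is $j\ge0$ with $C^SA^jb_i\ne0$.

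Under (c₂), an actuator that violates Assumption 2 is useless for stabilization, as shown in the proof of Theorem 3.

## III. Estimation

### A. A supervised observer

Let (c₁) and (c₂) hold. A *hypothesis* is a pair $(W,J)$, where $W$ is a set of at most $q_1$ suspected actuators and $J$ is a set of $n_y-q_2$ trusted sensors. List all $N$ hypotheses in order of nondecreasing $\operatorname{card}(W)$.

For each $W$, choose $K_W$ with zero rows in $W$ such that $A+BK_W$ is Schur. For each $J$, choose a deadbeat gain $L_J$ for the observable part of $(A,C^J)$, so that

$$C^J(A-L_JC^J)^n=0. \tag{2}$$

Let the draws $\omega(k)\in\{0,1,\dots,n_u\}$ be i.i.d., with $\Pr(\omega=i)=p$ for each $i\ge1$. While $(W,J)$ is active, apply

$$\begin{aligned}
\rho&=[n_u]\setminus(W\cup\{\omega\}), & u&=K_W\hat x,\\
z&=y^J-C^J\hat x, & \hat x^+&=A\hat x+BDu+L_Jz .
\end{aligned} \tag{3}$$

This controller has budget $q_1+1$. Start with $\hat x(0)=0$, the first hypothesis, and threshold $\theta=0$, and use two rules.

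1. A hypothesis activated at time $t$ is rejected at the first $k\ge t+n$ with $|z(k)|>\theta$. The next hypothesis is activated at $k+1$.
2. When the last hypothesis is rejected, the list restarts. The new $\theta$ is twice the smallest of the $N$ values $|z(k)|$ that caused rejection in the pass just completed.

Let $\Phi_W(\omega)=A+BDK_W$. Choose a norm $|\cdot|_W$ whose induced norm satisfies $\|\Phi_W(0)\|_W<1$. There are $p_0\in(0,1/(n_u+1)]$ and $\mu<1$ such that

$$\mathbb E\|\Phi_W(\omega)\|_W^2\le\mu^2\quad\text{for all }W\text{ and all }p\le p_0. \tag{4}$$

Fix any $p\in(0,p_0]$, and write $e=x-\hat x$.

**Lemma 1.** On every sample path there is a time $t^*$ from which the active hypothesis is a constant $(\bar W,\bar J)$ and $|z(k)|\le c\delta$. If $\delta=0$, the first pass is never completed and $\operatorname{card}(\bar W)\le\operatorname{card}(W_u)$.

*Proof:* Take a hypothesis $(W_u,J)$ with $J\cap W_y=\emptyset$. While it is active,

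$$e^+=(A-L_JC^J)e+w-L_Jv^J,\qquad z=C^Je+v^J.$$

By (2), $|z|\le\kappa\delta$ from $n$ steps after its activation, where $\kappa$ depends only on the plant and the gains. If $\delta=0$, this hypothesis is never rejected, which proves the last claim.

In general, every completed pass gives $2\theta_{\rm old}<\theta_{\rm new}\le2\kappa\delta$. Hence only finitely many passes are completed. Some hypothesis then stays active forever, with a threshold of at most $2\kappa\delta$. ∎

### B. Random dropouts

The final hypothesis need not be correct. We show that a small residual nevertheless forces a small attack.

Fix $S$ with $\operatorname{card}(S)\ge n_y-2q_2$, and write $\det(\lambda I-A)=\sum_{l=0}^n\chi_l\lambda^{n-l}$. For a sequence $\alpha$ that vanishes at negative times, define

$$H_j=C^S\sum_{l=0}^{j-1}\chi_lA^{j-1-l}B,\qquad \sigma_S(k)=\sum_{j=1}^nH_j\alpha(k-j). \tag{5}$$

**Lemma 2.** Let Assumption 2 hold. Let $a(k)$ be $\mathcal F_k$-measurable and supported in $W_u$, and put $\alpha_i(k)=a_i(k)\mathbf 1\{\omega(k)\ne i\}$.

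(a) Almost surely, $\limsup|a(k)|\le c\limsup|\sigma_S(k)|$.

(b) If $\sigma_S(k)\ne0$ for at most $m$ values of $k$ on every path, then the expected number of $k$ with $a(k)\neq0$ is at most $(m/n)(1+n/p)^{q_1}$.

*Proof:* Let $d_i\le n$ be the least $j\ge1$ with $C^SA^{j-1}b_i\ne0$. Column $i$ of $H_j$ is zero for $j<d_i$, and is a nonzero vector $h_i$ for $j=d_i$. Define

$$\xi_i(k)=\sum_{j=d_i}^nH_j\alpha(k+d_i-j).$$

Given $\mathcal F_k$, this vector depends only on $\omega(k)$. Its values at $\omega(k)=0$ and $\omega(k)=i$ differ by $h_ia_i(k)$. Both outcomes have probability at least $p$, so

$$\Pr\big(|\xi_i(k)|\ge\tfrac12|h_i||a_i(k)|\ \big|\ \mathcal F_k\big)\ge p. \tag{6}$$

The difference $\sigma_S(k+d_i)-\xi_i(k)$ involves only actuators $l$ with $d_l<d_i$. Thus

$$|\xi_i(k)|\le|\sigma_S(k+d_i)|+c\sum_{l:\,d_l<d_i}\ \sum_{j=1}^{n}|a_l(k+j)|. \tag{7}$$

Let $\tau>0$ be rational. By (6) and Lévy's lemma, a.s., if $|a_i(k)|\ge\tau$ infinitely often, then $|\xi_i(k)|\ge|h_i|\tau/2$ infinitely often. Therefore

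$$\limsup|a_i(k)|\le\frac{2}{|h_i|}\limsup|\xi_i(k)|\quad\text{a.s.}$$

Part (a) follows from (7) by induction on $d_i$.

For (b), order $W_u$ by nondecreasing $d_i$. Let $m_i$ be the expected number of $k$ with $a_i(k)\ne0$. By (6), the expected number of $k$ with $\xi_i(k)\neq0$ is at least $pm_i$. Hence (7) gives

$$pm_i\le m+n\sum_{l\text{ before }i}m_l.$$

Each further actuator therefore multiplies $m+n\sum_l m_l$ by at most $1+n/p$. This proves (b). ∎

**Theorem 1.** Let (c₁), (c₂) and Assumption 2 hold, and use controller (3). There is $\gamma$, independent of $p$, $\delta$ and the attacker, such that against every delayed attacker

$$\limsup_{k\to\infty}|x(k)-\hat x(k)|\le\gamma\delta\quad\text{a.s.}$$

*Proof:* Let $a(k)$ be $a_u(k)$ with the entries in the currently suspected set replaced by zero. It is $\mathcal F_k$-measurable, and the sequence $\alpha$ of Lemma 2 equals $Da_u$. While $(W,J)$ is active, put $S=J\setminus W_y$. Then $\operatorname{card}(S)\ge n_y-2q_2$ and

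$$e^+=Ae+B\alpha+(w-L_Jz),\qquad C^Se=z^S-v^S. \tag{8}$$

By the Cayley–Hamilton theorem, any solution of $e^+=Ae+f$ satisfies

$$\sum_{l=0}^n\chi_le(k-l)=\sum_{j=1}^n\sum_{l=0}^{j-1}\chi_lA^{j-1-l}f(k-j).$$

Multiply by $C^S$ and use (8). If $(W,J)$ is active throughout $[k-n,k]$, we obtain

$$|\sigma_S(k)|\le c\Big(\delta+\max_{0\le l\le n}|z(k-l)|\Big). \tag{9}$$

Lemma 2(a) holds simultaneously for the finitely many sets $S$, hence for the random set $S=\bar J\setminus W_y$. Together with Lemma 1 and (9), it gives

$$\limsup|a(k)|\le c\delta\quad\text{a.s.} \tag{10}$$

By (c₂), there is $\Lambda_S$ with $A-\Lambda_SC^S$ Schur. For $k\ge t^*$,

$$e^+=(A-\Lambda_SC^S)e+\Lambda_S(z^S-v^S)+B\alpha+w-L_{\bar J}z. \tag{11}$$

The norm of every forcing term has limit superior at most $c\delta$, and the bound follows. ∎

**Example 1.** Let $n=n_u\ge2$, let every sensor measure $x_1$, and let

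$$(Ax)_j=x_j+x_{j+1},\qquad b_i=(1,-i,-i^2,\dots,-i^{n-1})^\top,$$

with $x_{n+1}=0$. The matrix $B$ is invertible. The plant is controllable from each actuator and observable from each sensor. Thus Theorem 1 applies for every $q_1<n_u$, even with $n_y=1$ and $q_2=0$.

From the state $(0,\eta)$, the input $-\eta_1$ on actuator $i$ keeps $x_1=0$ and gives

$$\eta_j^+=\eta_j+\eta_{j+1}+i^j\eta_1,\qquad \eta_n:=0. \tag{12}$$

A positive $\eta$ stays positive, and $\eta_1$ at least doubles at each step. So no UIO exists even for one unknown input, and the conditions of [1] and [6] fail.

## IV. Attack Isolation and Reconstruction

We declare the actuators in $\bar W$ attacked, and estimate the sensor attack by $\hat a_y=y-C\hat x$.

**Theorem 2.** Under the conditions of Theorem 1, against every delayed attacker, a.s.

$$\limsup|\hat a_y(k)-a_y(k)|\le c\delta,\qquad \limsup|a_{ui}(k)|\le c\delta\quad(i\notin\bar W).$$

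If $\delta=0$, the expected number of steps at which an actuator attack reaches the plant satisfies

$$\mathbb E\operatorname{card}\{k:D(k)a_u(k)\ne0\}\le3N(1+n/p)^{q_1}. \tag{13}$$

In that case, $\bar W$ a.s. contains every actuator that is attacked infinitely often. If all actuators in $W_u$ are attacked infinitely often, then $\bar W=W_u$.

*Proof:* The first two bounds follow from $\hat a_y-a_y=Ce+v$, Theorem 1 and (10).

Let $\delta=0$. By Lemma 1, a given hypothesis $(W,J)$ is active on at most one interval $[t,t']$, with $t'\le\infty$, and $z(k)=0$ for $t+n\le k<t'$. Set $a(k)$ to zero outside this interval. The truncated sequence is still $\mathcal F_k$-measurable.

For this sequence and $S=J\setminus W_y$, (5) and (9) show that $\sigma_S(k)$ can be nonzero only if $t<k<t+2n$ or $t'\le k\le t'+n$. These are at most $3n$ values. Apply Lemma 2(b) and sum over the $N$ hypotheses. This proves (13), and shows that a.s. $a(k)=0$ for all large $k$. The remaining claims follow from this and $\operatorname{card}(\bar W)\le\operatorname{card}(W_u)$. ∎

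**Remark 1.** Bound (13) concerns the number of injections, not their size. An unrestricted attacker can make its first successful injection as large as it likes.

## V. Control

### A. One spare switch

For the necessity arguments, let the attacker draw independent variables $g_i(k)\sim\mathcal N(0,1)$. Let $\mathcal G_k$ be generated by $\omega(j)$ and $g(j)$ for $j<k$. Consider delayed attacks

$$a_{ui}(k)=\bar a_i(k)+\varepsilon_i(k)g_i(k),\qquad a_y=0,$$

where $\bar a_i(k)$ and $\varepsilon_i(k)\in\{0,1\}$ are $\mathcal G_k$-measurable. Given a complex row vector $\ell$, call $k$ a *hit* if some $i\in\rho(k)$ has $\varepsilon_i(k)=1$ and $\ell b_i\ne0$.

**Lemma 3.** Let $\delta=0$. Almost surely, $\ell x(k+1)\ne0$ at every hit. If the controller is resilient to delayed attackers, there are a.s. finitely many hits.

*Proof:* Whether $k$ is a hit is determined by $\mathcal G_k$ and $\omega(k)$. Condition on these and, at a hit through $i$, on the other entries of $g(k)$. Then $\ell x(k+1)$ is a constant plus $\ell b_ig_i(k)$. It is a.s. nonzero, and has modulus at least one with probability bounded away from zero. By Lévy's lemma, infinitely many hits a.s. prevent $x(k)\to0$. ∎

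The main result is the following.

**Theorem 3.** A controller resilient to delayed attackers exists if and only if (c₁) and (c₂) hold.

If these conditions and Assumption 2 hold, controller (3), with budget $q_1+1$, is such a controller. Against every delayed attacker, a.s.,

$$\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}|x(k)|^2\le c\delta^2, \tag{14}$$

and for $\delta=0$ the state converges to zero exponentially.

*Proof: Necessity of (c₁).* If (c₁) fails, there are $W$ with $\operatorname{card}(W)\le q_1$ and $\ell\ne0$ such that $\ell A=\lambda\ell$, $|\lambda|\ge1$, and $\ell b_i=0$ for $i\notin W$. Choose $\ell x(0)\ne0$ and $a_{ui}=g_i$ for $i\in W$.

At each step that is not a hit, $\ell x^+=\lambda\ell x$. By Lemma 3, $\ell x(k)$ is a.s. never zero, and resilience forces this recursion to hold eventually. This contradicts $x(k)\to0$.

*Necessity of (c₂).* We use the argument of [2], [4]. Suppose that $C^SA^kd=0$ for all $k$ while $A^kd\not\to0$. Split $[n_y]\setminus S$ into sets $S_1,S_2$ of size at most $q_2$.

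In one run, take $x(0)=d$ and subtract $CA^kd$ on $S_1$. In another, take $x(0)=0$ and add $CA^kd$ on $S_2$. With the same draws, the runs have the same outputs and controls. Their states differ by $A^kd$, so they cannot both tend to zero.

*Sufficiency under Assumption 2.* For $k\ge t^*$,

$$\hat x^+=\Phi_{\bar W}(\omega)\hat x+L_{\bar J}z.$$

Fix $W$, put $\phi(k)=\|\Phi_W(\omega(k))\|_W$, and extend this i.i.d. sequence to negative times. On the event $\bar W=W$, Lemma 1 gives

$$|\hat x(k)|_W\le\phi(k-1)\cdots\phi(t^*)\,|\hat x(t^*)|_W+c\delta R(k),$$

where $R(k)=1+\sum_{j\ge1}\phi(k-1)\cdots\phi(k-j)$.

Take $\bar\mu\in(\mu,1)$. By (4), for each fixed $t$ the sum $\sum_{k>t}\bar\mu^{-k}\phi(k-1)\cdots\phi(t)$ has finite mean. So these products are a.s. $O(\bar\mu^k)$ for all $t$, including $t=t^*$.

The sequence $R$ is stationary and ergodic, with $\mathbb ER^2\le(1-\mu)^{-2}$ by Minkowski's inequality. Birkhoff's theorem gives (14) for $\hat x$, and Theorem 1 then gives it for $x$.

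If $\delta=0$, then $\hat x$ decays exponentially. So does $e$, because the forcing in (11) eventually vanishes by Lemma 1 and (13).

*Sufficiency in general.* If actuator $i$ violates Assumption 2, then $b_i$ lies in the unobservable subspace of some $(A,C^S)$. By (c₂), $A^kb_i\to0$. Hence $\ell b_i=0$ for every left eigenvector $\ell$ of $A$ whose eigenvalue has modulus at least one.

By the Hautus test, deleting such columns does not affect the stabilizability of any $(A,b_V)$. Keep these actuators off and apply (3) to the others. The sufficiency proof still applies, since it did not use $q_1<n_u$. ∎

### B. No spare switch

**Theorem 4.** Let $2\le q_1\le n_u-2$. There is a plant with invertible $B$, satisfying (c₁), (c₂) and Assumption 2, for which no controller of budget $q_1$ is resilient to delayed attackers.

*Proof:* Write $s=D(u+a_u)$ and $\alpha=Da_u$, with $\alpha(-1)=0$. Let $n=n_u$, let every sensor measure $x_1$, and take

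$$x_1^+=x_2+\sum_{i\ge2}s_i,\qquad x_2^+=s_1,\qquad x_i^+=s_i\quad(i\ge3).$$

Here $A^2=0$, $B$ is invertible, and every actuator affects $x_1$. The contribution of the attack to $x_1(k+1)$ is

$$\psi(k)=\alpha_1(k-1)+\sum_{i\ge2}\alpha_i(k).$$

Put $Q=\{5,\dots,q_1+2\}$, $W=\{1,2\}\cup Q$ and $W'=\{3,4\}\cup Q$. Suppose that a resilient controller of budget $q_1$ exists. We build two runs from $x(0)=0$.

*Run I attacks $W$.* Set $a_{ui}=g_i$ for $i\in\{1\}\cup Q$, and

$$a_{u2}(k)=-\alpha_1(k-1)+\varepsilon(k)g_2(k).$$

Call $k$ a *strike* if $\varepsilon(k)=1$ and $2\in\rho(k)$. Call it an *exposure* if $\varepsilon(k)=1$ and $\rho(k)\cap W'=\emptyset$. Define

$$\pi(k)=\Pr(\rho(k)\cap W'=\emptyset\mid\mathcal G_k),\qquad \nu(k)=\Pr(2\in\rho(k)\mid\mathcal G_k).$$

After $j$ earlier strikes, the attacker sets $\varepsilon(k)=1$ exactly when $\pi(k)\le2^{-j-2}\nu(k)$.

Among the steps preceded by exactly $j$ strikes, at most one is a strike. The expected number of exposures among these steps is therefore at most $2^{-j-2}$. Summing over $j\ge0$, with probability at least $1/2$ no exposure ever occurs.

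Apply Lemma 3 with $\ell=(1,\dots,1)$. Almost surely, $\{1\}\cup Q$ is eventually off and the total number $j^*$ of strikes is finite. When all of $W'$ is off, the budget forces actuator 1 to be on. This happens finitely often, so $\sum\pi(k)<\infty$ by Lévy's lemma. Consequently,

$$\sum_k(1-\varepsilon(k))\nu(k)\le2^{j^*+2}\sum_k\pi(k)<\infty.$$

By Lévy's lemma again, actuator 2 is on at only finitely many steps with $\varepsilon(k)=0$. Thus all of $W$ is eventually off. For some fixed $t$, the event

$$E=\{\text{no exposure occurs, and }\rho(k)\cap W=\emptyset\text{ for all }k\ge t\}$$

has positive probability.

*Run II attacks $W'$.* Use the same controller draws. The attacker simulates Run I from its own seed and the past draws. For $k\le t$, it guesses $\rho(k)$ uniformly among the subsets of $[n_u]$ and computes the value $\psi(k)$ that this guess would give in Run I. It injects that value through one actuator of $W'$ in the guessed set, if there is one. For $k>t$, it injects only $a_{u3}=1$ and $a_{u4}=-1$.

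With probability $2^{-n_u(t+1)}\Pr(E)>0$, the event $E$ occurs and all guesses match Run I. On this event, the two runs have the same $\psi$, outputs and controls, by induction on $k$:

- If $k\le t$ and $\rho(k)$ meets $W'$, this holds by construction.
- If $k\le t$ and $\rho(k)$ misses $W'$, then actuator 2 is on and $\varepsilon(k)=0$. So $\psi(k)=0$ in both runs.
- If $k>t$, then $\psi(k)=0$ in Run I. The budget forces actuators 3 and 4 to be on, so $\psi(k)=0$ in Run II.

However, $x_3(k+1)$ differs by one between the runs for all $k>t$. This contradicts resilience. ∎

### C. Instantaneous attackers

**Lemma 4.** Let $U$ be a set of at most $2q_1$ actuators. Suppose there are $d(0)$ and a rule that chooses $s(k)$, supported in $U\cap\rho(k)$, from $\rho(0),\dots,\rho(k)$. Suppose that, for every switching sequence of budget $r$, the solution of $d^+=Ad+Bs$ satisfies $Cd\equiv0$ and $d\not\to0$. Then no controller of budget $r$ is resilient to instantaneous attackers.

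*Proof:* Split $U$ into sets $U_1,U_2$ of size at most $q_1$. In one run, take $x(0)=d(0)$ and inject $s$ on $U_1$. In another, take $x(0)=0$ and inject $-s$ on $U_2$. With the same draws, the outputs and controls agree and the states differ by $d$. ∎

**Theorem 5.** Let (c₁) hold, and let $(A,C^S)$ be observable whenever $\operatorname{card}(S)\ge n_y-2q_2$. Then some controller of budget $\min\{2q_1,n_u\}$ is resilient to instantaneous attackers and a.s. satisfies (14). For the plant of Example 1, no smaller budget suffices.

*Proof:* In (3), let $\omega(k)$ be a set of additional actuators to disconnect. It equals each $q_1$-subset with probability $p$, and is empty otherwise. Take $p>0$ small enough for (4). Lemma 1 is unchanged.

Let $E_k$ be the event that $\omega(j)\supseteq W_u$ for $k\le j<k+n$. Then $E_k\in\mathcal F_{k+n}$ and $\Pr(E_k\mid\mathcal F_k)\ge p^n$. If $k\ge t^*$ and $E_k$ occurs, then (8) and observability give $|e(k)|\le c\delta$.

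Suppose that $|e(k)|>c\delta$ infinitely often. Then this happens infinitely often in some residue class modulo $n$. Since $e(k)$ is $\mathcal F_k$-measurable, Lévy's lemma along that class shows that a.s. $E_k$ occurs at infinitely many such $k$. This is impossible, so a.s. $|e(k)|\le c\delta$ eventually. The bound on $\hat x$ in the proof of Theorem 3 now gives (14) and resilience.

For the lower bound, let $r<\min\{2q_1,n_u\}$ and $U=[r+1]$. Every $\rho(k)$ meets $U$. Start from $d(0)=(0,1,\dots,1)$ and apply (12) with the least $i\in U\cap\rho(k)$. The output stays zero and the state diverges, so Lemma 4 applies. ∎

### D. Deterministic controllers

Without attacks or noise, controller (3) keeps on average $n_up$ actuators off, and $p$ can be arbitrarily small. Deterministic controllers with few sensors cannot come close to this.

**Theorem 6.** Let $B$ have full column rank. In every run without attacks or noise, a resilient deterministic controller satisfies

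$$\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\operatorname{card}(\rho(k))\le n_u\frac{n_y-q_2}{q_1}.$$

Its budget is therefore at least $n_u\big(1-(n_y-q_2)/q_1\big)$.

*Proof:* Suppose the bound fails in some run. By averaging over all $q_1$-sets, some $W$ has $\limsup\frac1T\sum_{k<T}\operatorname{card}(\rho(k)\cap W)>n_y-q_2$. For every $t$, there is then $T>t$ with

$$\sum_{k=t}^{T-1}\operatorname{card}(\rho(k)\cap W)>(n_y-q_2)(T-t)+n.$$

Fix a set $J$ of $n_y-q_2$ sensors. Consider $d^+=Ad+B\alpha$ with $d(t)=0$ and $\alpha(k)$ supported in $\rho(k)\cap W$. Require $d(T)=0$ and $C^Jd(k)=0$ for $t<k\le T$. This homogeneous system has more unknowns than equations, so it has a solution $\alpha\ne0$. Since $B$ is injective, $d\not\equiv0$. Scale it so that $\max_k|d(k)|=1$.

Concatenate infinitely many such segments, and attack with $a_u=\alpha$ and $a_y=-Cd$. The sensor attack vanishes on $J$, so it is admissible. The controller sees the original outputs and takes the original actions. The states of the two runs differ by $d\not\to0$, a contradiction. ∎

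Finally, we show that no computable test can replace (c₁) and (c₂) for deterministic controllers of budget $q_1$. A set of matrices is *mortal* if some finite product of its members is zero. Mortality of six $3\times3$ integer matrices is undecidable [15].

Reductions from mortality are known for switched systems [16], as is the encoding of several matrices in two [17]. The new difficulty is that the controller may connect any half of the actuators, and the unintended choices must not help it. The next lemma handles this.

Put $q=48$, $U_1=[q]$ and $U_2=[2q]\setminus U_1$. Subscripts on $G$ and $F$ select columns.

**Lemma 5.** From $3\times3$ integer matrices $P_1,\dots,P_6$, one can compute $G,F\in\mathbb Q^{q\times2q}$ with the following properties.

(a) For every $q$-set $V$, the matrix $G_V$ is invertible and $Z_V=F_VG_V^{-1}$ has integer entries. The matrix $\begin{bmatrix}G\\-F\end{bmatrix}$ is invertible.

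(b) If $\operatorname{card}(V)<q$, then $\lambda G_V-F_V$ has full column rank for every complex $\lambda\ne0$.

(c) If $\{P_j\}$ is mortal, so is $\{Z_{U_1},Z_{U_2}\}$. Otherwise, some integer vector $\eta_0$ is annihilated by no product of the matrices $Z_V$.

*Proof: Step 1: two matrices.* Identify $\mathbb R^{48}$ with the 8-tuples $Y$ of symmetric $3\times3$ matrices, using their upper triangular entries. Let $\mathcal K$ be the cone of positive semidefinite tuples. For a symmetric matrix $\Sigma$, define

$$X_1\Sigma=\operatorname{tr}(\Sigma)I,\qquad X_{j+1}\Sigma=P_j\Sigma P_j^\top\ \ (j\in[6]),\qquad X_8\Sigma=c_0\Sigma,$$

where $c_0$ is a large positive integer. Put

$$M_1Y=\Big(\sum_{j=1}^8X_jY_j,0,\dots,0\Big),\qquad M_2Y=(0,Y_1,\dots,Y_6,Y_7+X_1Y_8).$$

Both maps preserve $\mathcal K$. Both are block triangular, with $X_1$ as the only nonzero diagonal block. So the only nonzero eigenvalue of each is 3, and it is simple.

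The map $M_1$ sends every tuple into the first block. On that block, $M_1M_2^{j-1}$ acts as $X_j$. Hence $\{M_1,M_2\}$ is mortal if $\{P_j\}$ is.

Conversely, any product of $M_1,M_2$ sends $(I,0,\dots,0)$ to a tuple in which one block is a positive multiple of $PP^\top$. Here $P$ is a possibly empty product of the $P_j$. Thus $\{M_1,M_2\}$ is mortal only if $\{P_j\}$ is.

Define a vector and a linear functional by

$$\zeta=(4I,\dots,4I,-I),\qquad \beta Y=\sum_{j\le7}\operatorname{tr}Y_j+28\operatorname{tr}Y_8.$$

Then $\beta\zeta=0$, and $\beta$ is positive on $\mathcal K\setminus\{0\}$. For large $c_0$,

$$(M_2-M_1)\zeta=\Big(c_0I-4\sum_{j\le7}X_jI,\ 4I,\dots,4I,\ I\Big)\in\operatorname{int}\mathcal K.$$

A vector in the kernel of $M_2-M_1$ has $Y_1=\dots=Y_6=0$, $Y_7=-X_1Y_8$ and $c_0Y_8=X_7X_1Y_8$. So $M_2-M_1$ is also invertible for large $c_0$. Fix such a $c_0$.

*Step 2: the other sets.* For a matrix $G$, set $F=[M_1G_{U_1}\ \ M_2G_{U_2}]$. Call a $q$-set *mixed* if it is neither $U_1$ nor $U_2$. If all square submatrices $G_V$ are invertible, then $Z_{U_i}=M_i$ and

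$$Z_V=M_1+(M_2-M_1)\Pi_V.$$

Here $\Pi_V$ projects onto the range of $G_{V\cap U_2}$ along the range of $G_{V\cap U_1}$.

For mixed $V$, the rational function $G\mapsto\beta\Pi_V\zeta$ is not identically zero. To see this, take $\zeta'$ with $\beta\zeta'=1$. The vectors $\zeta'$ and $\zeta-\zeta'$ are independent, so they can be taken as columns of $G_{V\cap U_2}$ and $G_{V\cap U_1}$, respectively. Then $\beta\Pi_V\zeta=1$.

Choose $G$ with all $G_V$ invertible and $\beta\Pi_V\zeta\ne0$ for every mixed $V$. Replace it by $(I+t\zeta\beta)G$. Since $\beta\zeta=0$, each $\Pi_V$ becomes $(I+t\zeta\beta)\Pi_V(I-t\zeta\beta)$. As $t\to\infty$, the new matrices satisfy

$$t^{-2}Z_V\to-(\beta\Pi_V\zeta)\,(M_2-M_1)\zeta\beta.$$

Up to sign, this limit maps $\mathcal K\setminus\{0\}$ into $\operatorname{int}\mathcal K$. That property is open, because $\mathcal K$ has a compact base. Hence, on a nonempty open set of matrices $G$,

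$$Z_V\text{ or }-Z_V\text{ maps }\mathcal K\setminus\{0\}\text{ into }\operatorname{int}\mathcal K\quad\text{for every mixed }V. \tag{15}$$

*Step 3: property (b) is generic.* It suffices to take $\operatorname{card}(V)=q-1$. Each column of $\lambda G_V-F_V$ is the corresponding column of $G_V$ multiplied by $\lambda I-M_1$ or $\lambda I-M_2$.

At $\lambda=3$, both factors have rank $q-1$. The $q-1$ resulting columns can therefore be chosen independent, and so they are independent for generic $G_V$.

For $\lambda\notin\{0,3\}$, the map $G_V\mapsto\lambda G_V-F_V$ is a linear isomorphism whose inverse is rational in $\lambda$. The rank-deficient complex $q\times(q-1)$ matrices form a variety of codimension two. Letting $\lambda$ vary adds at most one dimension. Thus all $G$ that violate (b) lie in a proper algebraic subset.

A rational $G$ with invertible square submatrices $G_V$, satisfying (15) and (b), therefore exists. These requirements are first-order statements over the reals, hence decidable by Tarski's theorem. So $G$ can be found by enumeration.

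Multiply $F$ by a positive integer that clears the denominators of all $Z_V$. This preserves (b), (15) and mortality. The stacked matrix in (a) is invertible because $G_{U_1}$, $G_{U_2}$ and $M_2-M_1$ are.

*Step 4: property (c).* The mortal case was proved in Step 1. Otherwise, take $\eta_0=(I,\dots,I)\in\operatorname{int}\mathcal K$.

A linear map that preserves $\mathcal K$ and annihilates an interior point has its range in $\mathcal K\cap-\mathcal K=\{0\}$. So every product of $M_1,M_2$ sends interior points into $\mathcal K\setminus\{0\}$. By (15), each mixed factor returns them to the interior, up to sign. By induction, no product annihilates $\eta_0$. ∎

**Theorem 7.** It is undecidable whether a plant with rational matrices has a resilient deterministic controller of budget $q_1$. This holds already for $n=n_u=96$, $n_y=q_1=48$ and $q_2=0$, with $A^2=0$, $B$ invertible and $(A,C)$ observable.

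*Proof:* With $G,F$ from Lemma 5 and $s=D(u+a_u)$, take the plant with state $(y,\eta)\in\mathbb R^q\times\mathbb R^q$, output $y$, and dynamics

$$y^+=\eta+Gs,\qquad \eta^+=-Fs.$$

It has the stated properties. If $y=0$ and $s$ is supported in a $q$-set $V$, then

$$y^+=0\iff s^V=-G_V^{-1}\eta,\qquad\text{and in that case }\eta^+=Z_V\eta. \tag{16}$$

We show that a resilient deterministic controller of budget $q$ exists exactly when $\{P_j\}$ is mortal.

Suppose that $\{P_j\}$ is not mortal. Every $\rho(k)$ contains a $q$-set. Start at $(0,\eta_0)$ and apply (16) with the first such set. Then $\eta(k)$ is always a nonzero integer vector. Lemma 4, with $U=[2q]$, excludes a resilient controller.

Suppose that $\{P_j\}$ is mortal. Fix a word of length $m$ in $U_1,U_2$ whose matrices $Z_{U_i}$, applied in order, give zero. Let $\mathcal H(k)$ be the family of $q$-sets $W$ for which some initial state and some attack on $W$ reproduce $y(0),\dots,y(k)$ under the switching used so far. Set $u=0$ and switch as follows.

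- If $\mathcal H(k)$ contains two complementary sets, let $\rho(k)$ be the $k$-th letter of the periodically repeated word.
- Otherwise, disconnect the first member of $\mathcal H(k)$ in a fixed order.

The family $\mathcal H(k)$ decreases and always contains a $q$-set $W^*\supseteq W_u$. It is therefore constant from some time $t$ on.

*Case 1: the final family contains complementary sets.* Fix a large horizon $T$, and take an explanation of $y(0),\dots,y(T)$ for each of the two sets. Their difference is a trajectory with zero output. Any $2m$ consecutive letters contain the whole word. By (16), the input of the difference thus vanishes for $t+2m\le k<T$.

The two delivered attacks have disjoint supports, so both vanish at these times. Since $A^2=0$ and $T$ is arbitrary, $y(k)=0$ for $k\ge t+2m+2$. The true trajectory now obeys (16), and reaches zero within $2m$ further steps.

*Case 2: it does not.* A member $W$ of the family is off from time $t$ on. Since $W$ explains the data, $y(k)=0$ for $k\ge t+2$. The set $V=W^*\setminus W$ has fewer than $q$ elements, because $W^*$ is not the complement of $W$. From time $t+2$, the true input is supported in $V$ and satisfies

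$$G_Vs^V(k+1)=F_Vs^V(k).$$

Since $G_V$ is injective, the infinite solutions of this recursion form a finite-dimensional space, invariant under the time shift. By Lemma 5(b), the shift has no nonzero eigenvalue on this space. It is therefore nilpotent. Hence $s(k)$, and then the state, vanishes for large $k$. ∎

**Remark 2.** Every plant in this reduction satisfies (c₁), (c₂) and Assumption 2. By Theorem 3, one spare switch and random dropouts stabilize all of them against delayed attackers.

## VI. Conclusion

When actuators can be switched off and the current random draw is private, almost sure stabilization under sparse attacks with fixed supports is possible exactly under (c₁) and (c₂). Under Assumption 2, one observer and one spare switch provide estimation, isolation of persistent attacks, and control, whatever the zero dynamics. The lower bounds show what is lost without the spare switch, the secrecy, or the randomness.

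The supervisor may visit combinatorially many hypotheses, and we do not claim that (13) is optimal. We also leave open whether budget $q_1$ always suffices against delayed attackers when $q_1=1$ or $q_1=n_u-1$.
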